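# Escaping Saddle Points with an Approximate Quadratic Oracle: The Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth nonconvex function over a compact convex set on which quadratic forms can be minimized up to a factor $\rho\in(0,1]$. Mokhtari, Ozdaglar and Jadbabaie reach an $(\epsilon,\gamma)$-second-order stationary point in this setting within $O(\epsilon^{-2}+\rho^{-3}\gamma^{-3})$ iterations. Under the same assumptions, we reach one with
$$O\big(\epsilon^{-3/2}+\gamma^{-3}+\rho^{-3/4}\gamma^{-3/2}\big)$$
evaluations of the gradient and Hessian, and $O(\gamma^{-3}+\rho^{-1}\gamma^{-1})$ approximate quadratic programs. Both bounds are independent of the dimension. We also prove that every exponent in the evaluation bound is optimal, even for randomized algorithms that receive derivatives of all orders.

## 1 Introduction

A first-order stationary point of a nonconvex function may be a saddle, and excluding saddles requires a test for negative curvature. Without constraints, this test is an eigenvalue computation. For the problem
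$$\text{minimize } f(x)\qquad\text{subject to } x\in\mathcal C, \tag{1}$$
where $\mathcal C\subset\mathbb R^d$ is compact and convex, the test is a nonconvex quadratic program (QP) and is NP-hard in general [9].

Mokhtari, Ozdaglar and Jadbabaie [1] showed that an approximate test suffices. If the QP can be solved up to a factor $\rho$, their method finds an $(\epsilon,\gamma)$-second-order stationary point (SOSP) in $O(\epsilon^{-2}+\rho^{-3}\gamma^{-3})$ iterations. In effect, they compensate for the approximation by working to accuracy $\rho\gamma$ instead of $\gamma$. We determine how many derivative evaluations the approximation really costs.

**Contributions.** Theorem 1 improves all three of the counts below. An *evaluation* returns the derivatives of $f$ at one point, and each iteration solves one linear program over $\mathcal C$. Constant factors are omitted.

| | Bound in [1] | This paper |
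|---|---|---|
| Evaluations | $\epsilon^{-2}+\rho^{-3}\gamma^{-3}$ | $\epsilon^{-3/2}+\gamma^{-3}+\rho^{-3/4}\gamma^{-3/2}$ |
| Approximate QPs | $\rho^{-3}\gamma^{-3}$ | $\gamma^{-3}+\rho^{-1}\gamma^{-1}$ |
| Iterations | $\epsilon^{-2}+\rho^{-3}\gamma^{-3}$ | $\epsilon^{-2}+\gamma^{-3}+\rho^{-1}\gamma^{-1}$ |

In particular, any factor $\rho\ge\gamma^2$ gives the same bounds as an exact solver.

Theorem 2 matches the first row up to a subpolynomial factor, with the Lipschitz constants, the diameter and the range of $f$ all bounded by absolute constants. It applies to every algorithm that accesses $\mathcal C$ through linear minimization, projection and the quadratic subproblem of [1]. We do not claim that the other two rows are optimal.

### 1.1 Related work

**Unconstrained case.** Cubic regularization [2] needs $O(\epsilon^{-3/2}+\gamma^{-3})$ evaluations. Carmon et al. [4] proved the first term optimal using randomly rotated chain functions, and chains that force negative curvature appear in [5, 6]. A chain of $T$ orthogonal links of length $s$ has diameter $s\sqrt T$. Only about $s^{-2}$ links therefore fit in a fixed ball, whereas we need nearly $s^{-3}$.

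**Constrained case.** First-order stationarity takes $O(\epsilon^{-2})$ Frank–Wolfe steps [7], or $O(\epsilon^{-3/2})$ evaluations with cubic models [8]. Apart from [1], the closest second-order results assume exact solutions of nonconvex subproblems:

- Nouiehed, Lee and Razaviyayn [9] obtain $O(\epsilon^{-2}+\gamma^{-3})$ iterations.
- Nouiehed and Razaviyayn [10] obtain $\tilde O(\epsilon^{-3/2}+\gamma^{-3})$ iterations for linear constraints. Exact cubic steps under such constraints are studied in [11].
- Cartis, Gould and Toint [12] obtain $O(\epsilon^{-3/2}+\gamma^{-3})$ evaluations for a related criterion.

Other methods avoid the QP by testing curvature only on the active face [13], or by measuring it in the local norm of a barrier [14]. Kontogiannis, Panageas and Pollatos [15] prove PLS-hardness at high accuracy.

A recursive construction in [16] gives first-order lower bounds on a box of fixed dimension, and we make no priority claim for the $\epsilon$-term of Theorem 2. We know of no earlier improvement of the factor $\rho^{-3}$, and of no earlier lower bound in terms of $\rho$.

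## 2 Preliminaries and Definitions

Norms are Euclidean or the induced operator norms. After restricting to its affine hull, we may assume that $\mathcal C$ has nonempty interior. We use the stationarity notion of [1].

**Definition 1.** A point $y\in\mathcal C$ is an $(\epsilon,\gamma)$-SOSP of (1) if
$$\nabla f(y)^\top(z-y)\ge-\epsilon\quad\text{for all } z\in\mathcal C, \tag{2}$$
$$(z-y)^\top\nabla^2f(y)(z-y)\ge-\gamma\quad\text{for all } z\in\mathcal C\text{ with }\nabla f(y)^\top(z-y)=0. \tag{3}$$

**Assumption 1.** On $\mathcal C$, the gradient $\nabla f$ is $L$-Lipschitz and the Hessian $\nabla^2f$ is $M$-Lipschitz, where $M>0$. The diameter of $\mathcal C$ is at most $D$.

For $y\in\mathcal C$, a symmetric matrix $A$ and a vector $a$, consider the problem
$$\text{minimize }(z-y)^\top A(z-y)\qquad\text{subject to } z\in\mathcal C,\quad a^\top(z-y)=0. \tag{4}$$
Its optimal value $q^*$ is nonpositive. A feasible point with value at most $\rho q^*$ is a *$\rho$-approximate solution*. The framework of [1] solves (4) with $A=\nabla^2f(y)$ and $a=\nabla f(y)$, for a factor $\rho$ that depends only on $\mathcal C$. We need only the case $a=0$.

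**Assumption 2.** Linear functions can be minimized over $\mathcal C$. For every $y\in\mathcal C$ and every symmetric $A$, a $\rho$-approximate solution of (4) with $a=0$ can be computed.

We write $x_0\in\mathcal C$ for the starting point and set $\Delta=f(x_0)-\min_{\mathcal C}f$. For $x\in\mathcal C$, define the cubic model
$$m_x(y)=\nabla f(x)^\top(y-x)+\tfrac12(y-x)^\top\nabla^2f(x)(y-x)+\tfrac M3\|y-x\|^3.$$
The function $\frac13\|h\|^3$ has gradient norm $\|h\|^2$, Hessian norm $2\|h\|$, and a $2$-Lipschitz Hessian [3]. Hence, on $\mathcal C$, the gradient of $m_x$ is Lipschitz with constant $\bar L=L+2MD$, and its Hessian is $2M$-Lipschitz. Taylor's theorem gives, for $x,y\in\mathcal C$,
$$f(y)\le f(x)+m_x(y)-\tfrac M6\|y-x\|^3, \tag{5}$$
$$\|\nabla m_x(y)-\nabla f(y)\|\le\tfrac32M\|y-x\|^2,\qquad\|\nabla^2m_x(y)-\nabla^2f(y)\|\le3M\|y-x\|. \tag{6}$$

## 3 Main Result

Our method keeps the two stages of [1] but applies them to the cubic model, in the manner of [8]. The model is refreshed only after the iterate has moved a distance $r$. The main change is the matrix passed to the QP oracle. Set
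$$\lambda=\frac{\gamma}{4D^2},\qquad\delta=\min\Big\{\frac{\rho\gamma}8,\frac{\lambda^3}{6M^2}\Big\},\qquad w=\frac{\sqrt{\gamma\delta}}4,$$
$$r=\sqrt{\frac{\min\{\epsilon,w\}}{3MD}},\qquad\eta=\min\Big\{1,\frac{\epsilon}{2\bar LD^2}\Big\}.$$

**Algorithm 1.** Set $x=y=x_0$ and evaluate $\nabla f(x)$ and $\nabla^2f(x)$. Repeat the following iteration.

1. Let $p=\nabla m_x(y)$, and find $v\in\arg\min_{z\in\mathcal C}p^\top z$.
2. If $p^\top(v-y)<-\epsilon/2$, set $y\leftarrow y+\eta(v-y)$ and go to Step 5.
3. Find a $\rho$-approximate solution $y+h$ of (4) with $a=0$ and
$$A=\nabla^2m_x(y)+\lambda I+\delta^{-1}pp^\top. \tag{7}$$
4. If $h^\top Ah\ge-\rho\gamma/4$, return $y$. Otherwise set $y\leftarrow y+\sigma h$, where $\sigma=\min\{1,\lambda/(M\|h\|)\}$.
5. If $\|y-x\|\ge r$, set $x\leftarrow y$ and evaluate $\nabla f(x)$ and $\nabla^2f(x)$.

All iterates are feasible, and every iteration starts with $\|y-x\|<r$.

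**Theorem 1.** Under Assumptions 1 and 2, for all $\epsilon,\gamma>0$, Algorithm 1 returns an $(\epsilon,\gamma)$-SOSP of (1). The number of evaluations is at most
$$1+\frac{32\Delta\sqrt{MD^3}}{\min\{\epsilon,w\}^{3/2}}=O\left(1+\frac{\Delta\sqrt{MD^3}}{\epsilon^{3/2}}+\frac{\Delta M^2D^6}{\gamma^3}+\frac{\Delta\sqrt{MD^3}}{\rho^{3/4}\gamma^{3/2}}\right).$$
The number of approximate QPs is at most
$$N_{\rm QP}=1+\Delta\max\Big\{\frac{16}{\rho\gamma},\frac{768M^2D^6}{\gamma^3}\Big\},$$
and the number of iterations is at most $N_{\rm QP}+\Delta\max\{4/\epsilon,\ 8\bar LD^2/\epsilon^2\}$.

Sections 4 and 5 show that each stage either lowers the model by a fixed amount or certifies one of (2) and (3). Section 6 gives the matching lower bound. The propositions and theorems are proved in the appendix.

**Remark 1.** One may instead refresh the model after every step. An iteration then uses one gradient, and a Hessian only if it reaches Step 3, exactly as in [1]. The bounds on iterations and QPs hold for this variant with the same proof.

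## 4 First-Order Step: Conditional Gradient on the Model

Step 2 is a Frank–Wolfe step on $m_x$. Its descent estimate is the standard one [7].

**Proposition 1.** Suppose $\|y-x\|\le r$. If $p^\top(v-y)<-\epsilon/2$, then Step 2 lowers $m_x(y)$ by at least $\eta\epsilon/4$. Otherwise $y$ satisfies (2).

## 5 Second-Order Step: A Shifted and Penalized Quadratic Program

The shift $\lambda I$ in (7) prevents the oracle from returning a long direction of weak curvature. Such directions cause the factor $\rho^{-3}$ in [1]. With the shift, a long direction yields a decrease of order $\gamma^3$. A short direction can be followed to its end and yields a decrease of order $\rho\gamma$.

The rank-one term in (7) replaces the tangency constraint by a penalty. A failed search then bounds the curvature on a slab around the tangent hyperplane, of width of order $\min\{\sqrt\rho\,\gamma,\gamma^2\}$. This certificate tolerates an error in the gradient, which is what allows the model to be reused.

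Both devices are classical in other roles. Shifted Hessians are used in Newton-type methods [17], and penalizing a linear constraint by its square underlies the Finsler–Debreu lemma [18].

**Proposition 2.** If $h^\top Ah<-\rho\gamma/4$, then Step 4 lowers $m_x(y)$ by at least $\delta/2$.

**Proposition 3.** If $\|y-x\|\le r$ and $h^\top Ah\ge-\rho\gamma/4$, then
$$(z-y)^\top\nabla^2f(y)(z-y)\ge-\gamma\quad\text{for all } z\in\mathcal C\text{ with }|\nabla f(y)^\top(z-y)|\le w.$$

**Remark 2.** Running Algorithm 1 with $\min\{\epsilon,w\}$ in place of $\epsilon$ leaves the bounds on evaluations and QPs unchanged. By (2) and Proposition 3, the curvature bound then holds for every $z\in\mathcal C$ with $\nabla f(y)^\top(z-y)\le w$. The output therefore also satisfies the stronger, one-sided definition of [9].

### 5.1 Two special cases

**General quadratic objectives.** The hypothesis on $\mathcal C$ is first stated in [1] for all quadratic polynomials with nonpositive minimum, although their algorithm only calls (4). Under that stronger hypothesis, $\rho$ disappears from the evaluation bound.

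**Corollary 1.** Suppose in addition that every quadratic polynomial with nonpositive minimum over $\mathcal C$ can be minimized up to a factor $\rho$. Then, for $\epsilon,\gamma\le1$, an $(\epsilon,\gamma)$-SOSP can be found with $O(\epsilon^{-3/2}+\gamma^{-3})$ evaluations and $O(\rho^{-1}\gamma^{-3})$ approximate QPs.

*Proof.* Let $q(z)=(z-y)^\top A(z-y)$ and $z_0=y$. Let $z_{i+1}$ be a $\rho$-approximate minimizer of $q-q(z_i)$. Then $q(z_{i+1})-q^*\le(1-\rho)(q(z_i)-q^*)$, so $\lceil1/\rho\rceil$ calls produce a $\frac12$-approximate minimizer of $q$. Apply Theorem 1 with factor $\frac12$. ∎

**Smooth strongly convex constraints.** Let $\mathcal C=\{g\le0\}$, where $I\preceq\nabla^2g\preceq\chi I$. For $y\in\mathcal C$, the ball
$$E=\{y+h:\ g(y)+\nabla g(y)^\top h+\tfrac\chi2\|h\|^2\le0\}$$
lies in $\mathcal C$. If $y+h\in\mathcal C$, then $g(y)+\nabla g(y)^\top h+\frac12\|h\|^2\le0$. Together with $g(y)\le0$, this gives $y+h/\chi\in E$.

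One trust-region subproblem over $E$ therefore provides the QP oracle with $\rho=\chi^{-2}$. Theorem 1 gives $O(\epsilon^{-3/2}+\gamma^{-3}+\chi^{3/2}\gamma^{-3/2})$ evaluations, while the bound of [1] for this $\rho$ is $O(\epsilon^{-2}+\chi^6\gamma^{-3})$.

For intersections of ellipsoids, [1] obtains an approximation guarantee only under a sign condition on the Hessian. The matrix (7) need not inherit that condition, so we make no claim about that example.

## 6 Matching Lower Bound

We now allow any randomized algorithm that uses two kinds of queries.

- An *evaluation*, at any point of norm at most $2$, returns $f$ and all of its derivatives there. Our feasible sets lie inside this ball.
- A *set query* returns a minimizer of a linear function over $\mathcal C$, a projection onto $\mathcal C$, or a $\rho$-approximate solution of (4) for any chosen $(y,A,a)$. A query of the last kind is rejected if $y\notin\mathcal C$.

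An instance consists of $f$, $\mathcal C$ and a valid rule for answering set queries.

**Theorem 2.** There are absolute constants $c_0,c_1>0$ with the following property. Let $\epsilon,\gamma\in(0,c_0]$, $\rho\in(0,1]$ and $Q\in\mathbb N$, and put
$$N=\max\{\epsilon^{-3/2},\ \gamma^{-3},\ \rho^{-3/4}\gamma^{-3/2}\}.$$
There is a distribution over instances with $L=M=1$, $D=3$ and $\max_{\mathcal C}f-\min_{\mathcal C}f\le4$ on which every algorithm using at most $Q$ set queries and at most
$$N e^{-c_1\sqrt{\log N}}$$
evaluations returns an $(\epsilon,\gamma)$-SOSP with probability at most $1/5$. The dimension is at most $N^{2/3}e^{c_1\sqrt{\log N}}\log(Q+2)$.

Since $Q$ is arbitrary, no dimension-independent number of set queries can reduce the evaluation exponents in Theorem 1.

The proof uses a function that nests short chains at many length scales. Its directions are hidden by the randomization technique of [4, 19].

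**Proposition 4.** There are absolute constants $s_0,c>0$ with the following property. Let $k\in\{1,2\}$, $s\in(0,s_0]$ and $\Lambda=e^{c\sqrt{\log(1/s)}}$. There is a random $C^\infty$ function $F$ on $\mathbb R^d$, with $d\le\Lambda s^{-2}$, whose derivatives of orders $0$ through $3$ have norm at most $1$ everywhere.

Suppose an algorithm makes at most $s^{-3}/\Lambda$ evaluations of $F$ and outputs $x$ with $\|x\|\le2$. With probability at least $9/10$, there are a vector $x'$ and a unit vector $u$ such that:

1. $\|x-x'\|\le\frac14$, $\ \nabla F(x)^\top x'=0$ and $\nabla^2F(x)x'=0$.
2. If $k=1$, then $\nabla F(x)^\top u\le-s^2$ and $|u^\top\nabla^2F(x)u|\le s^{-3}(\nabla F(x)^\top u)^2$.
3. If $k=2$, then $u^\top\nabla^2F(x)u\le-s$.

This proposition gives the first two terms of $N$ on the unit ball. For the third, we add variables constrained to a small ball with a hidden spike, a device from lower bounds for diameter estimation (see [20]). A $\rho$-approximate oracle can conceal the spike when the small ball has radius $\rho^{1/4}$. The direction toward the spike has negative curvature, and it can be made tangent by combining it with the remaining slope of $F$.

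**Remark 3.** Fix $\epsilon$ and $\gamma$, let $\rho\to0$, and take $Q=\lceil e^{\log^2N}\rceil$. Theorem 2 then shows that a method limited to polynomially many (in $d$) linear minimizations and projections needs $d^{3/2-o(1)}$ evaluations, along a sequence of dimensions. Those two oracles alone therefore cannot give a dimension-free result.

## 7 Appendix

### 7.1 Proof of Proposition 1

Suppose $p^\top(v-y)<-\epsilon/2$. Since $\eta\bar LD^2\le\epsilon/2$,
$$m_x(y+\eta(v-y))-m_x(y)\le-\frac{\eta\epsilon}2+\frac{\eta^2\bar LD^2}2\le-\frac{\eta\epsilon}4.$$

For the second claim, (6) and $\|y-x\|\le r$ give, for every $z\in\mathcal C$,
$$|(p-\nabla f(y))^\top(z-y)|\le\tfrac32Mr^2D=\tfrac12\min\{\epsilon,w\}. \tag{8}$$
If $p^\top(v-y)\ge-\epsilon/2$, then $p^\top(z-y)\ge-\epsilon/2$ for all $z\in\mathcal C$. Together with (8), this gives (2). ∎

### 7.2 Proof of Proposition 2

The hypothesis implies $h\ne0$. Because $\nabla^2m_x$ is $2M$-Lipschitz,
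$$m_x(y+\sigma h)-m_x(y)\le\sigma p^\top h+\frac{\sigma^2}2h^\top\nabla^2m_x(y)h+\frac M3\sigma^3\|h\|^3.$$
We have $\sigma p^\top h\le\frac\delta2+\frac{\sigma^2}{2\delta}(p^\top h)^2$ and $M\sigma\|h\|\le\lambda$. Substituting these and using (7) gives
$$m_x(y+\sigma h)-m_x(y)\le\frac\delta2+\frac{\sigma^2}2h^\top Ah-\frac\lambda6\sigma^2\|h\|^2.$$
The last two terms are both negative. If $\sigma=1$, the first of them is at most $-\rho\gamma/8\le-\delta$. If $\sigma<1$, the second equals $-\lambda^3/(6M^2)\le-\delta$. In either case the right side is at most $-\delta/2$. ∎

### 7.3 Proof of Proposition 3

Since $\gamma=4D^2\lambda$ and $\delta\le\lambda^3/(6M^2)$, we have $w^2\le D^2\lambda^4/(24M^2)$. Hence
$$r^2\le\frac{w}{3MD}\le\frac{\lambda^2}{9M^2}.$$
By (6), it follows that $\|\nabla^2m_x(y)-\nabla^2f(y)\|\le\lambda$.

The oracle guarantees $\rho q^*\ge h^\top Ah\ge-\rho\gamma/4$, so $q^*\ge-\gamma/4$. Take $z\in\mathcal C$, write $\bar h=z-y$, and suppose $|\nabla f(y)^\top\bar h|\le w$. By (8), $|p^\top\bar h|\le2w$. Therefore
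$$\bar h^\top\nabla^2f(y)\bar h\ \ge\ \bar h^\top A\bar h-2\lambda\|\bar h\|^2-\frac{(p^\top\bar h)^2}\delta\ \ge\ -\frac\gamma4-\frac\gamma2-\frac{4w^2}\delta=-\gamma.\qquad∎$$

### 7.4 Proof of Theorem 1

Consider the potential $\Phi=f(x)+m_x(y)$. Initially $\Phi=f(x_0)$, and (5) shows that $\Phi\ge f(y)\ge\min_{\mathcal C}f$ at all times.

By Propositions 1 and 2, an update in Step 2 lowers $\Phi$ by at least $\eta\epsilon/4$, and an update in Step 4 lowers it by at least $\delta/2$. A refresh in Step 5 replaces $\Phi$ by $f(y)$, which lowers it by at least $Mr^3/6$ according to (5). If these three events have occurred $N_1$, $N_2$ and $N_3$ times, then
$$N_1\frac{\eta\epsilon}4+N_2\frac\delta2+N_3\frac{Mr^3}6\le\Delta.$$

The algorithm therefore stops, and its output satisfies (2) and (3) by Propositions 1 and 3. It uses $N_3+1$ evaluations, $N_2+1$ QPs and $N_1+N_2+1$ iterations. The stated bounds follow by substituting the parameters, using $6\cdot3^{3/2}<32$ and
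$$w=\min\Big\{\frac{\sqrt\rho\,\gamma}{8\sqrt2},\ \frac{\gamma^2}{32\sqrt6\,MD^3}\Big\}.\qquad∎$$

### 7.5 Proof of Proposition 4

We use the spherical cap bound [21]: if $u$ is uniform on the unit sphere of $\mathbb R^{d_0}$ and $z\neq0$ is fixed, then
$$\mathbb P\big(|u^\top z|\ge t\|z\|\big)\le2e^{-d_0t^2/2}. \tag{9}$$

**Step 1: a function on a tree.** Let $\psi(t)=-t^k/k!$. Fix $C^\infty$ functions $\alpha,\beta:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to\mathbb R$ such that:

- $\alpha(t)=1$ for $|t|\le2$, and $\alpha(t)=0$ for $|t|\ge3$;
- $\beta(t)=0$ for $|t|\le4$, and $\beta(t)=1$ for $|t|\ge5$;
- $\phi(t)=0$ for $|t|\le1$ and for $|t|\ge6$;
- $\phi^{(k)}(t)\le0$ for $|t|\le5$, and $\phi^{(k)}(t)=-1$ for $2\le|t|\le5$.

To construct $\phi$, take a smooth nonpositive function equal to $0$ on $[-1,1]$ and to $-1$ outside $(-2,2)$. Integrate it $k$ times from $0$, and multiply by a cutoff that equals $1$ on $[-5,5]$ and $0$ outside $(-6,6)$.

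Let $\kappa\ge1$ be an absolute constant bounding the derivatives of orders $0$ through $3$ of $\alpha$, $\beta$, $\phi$ and $\alpha\psi$. For integers $n\ge2$ and $J\ge1$ to be chosen later, put
$$K=8\kappa^2,\qquad a_j=(Kn)^j,\qquad b_j=a_{j-1}/K,\qquad P=nJ.$$

Take the complete $n$-ary tree with its root at level $J$ and its leaves at level $1$. The children of a node $\nu$ are $\nu1,\dots,\nu n$. Each node carries $n$ real variables $\xi_{\nu,1},\dots,\xi_{\nu,n}$. For $\nu$ at level $j$, define
$$\omega_{\nu,i}=\beta(\xi_{\nu,i-1})\prod_{l=i}^n\alpha(\xi_{\nu,l}),$$
$$G_\nu=a_j\sum_{i=1}^n\phi(\xi_{\nu,i})+\sum_{i=1}^n\omega_{\nu,i}\Big[G_{\nu i}+b_j\,\beta(\xi_{\nu i,n})\,\psi(\xi_{\nu,i})\Big]. \tag{10}$$
The factor $\beta(\xi_{\nu,0})$ is read as $1$. At a leaf, $G_{\nu i}$ is read as $0$ and $\beta(\xi_{\nu i,n})$ as $1$. Let $G$ be the function at the root.

The closed supports of $\omega_{\nu,1},\dots,\omega_{\nu,n}$ are pairwise disjoint. Indeed, for $i<i'$, the support of $\omega_{\nu,i}$ requires $|\xi_{\nu,i'-1}|\le3$, while that of $\omega_{\nu,i'}$ requires $|\xi_{\nu,i'-1}|\ge4$. Thus $|G_\nu|\le n\kappa a_j+\max_i|G_{\nu i}|+\kappa b_j$, and induction on $j$ gives
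$$|G_\nu|\le2n\kappa a_j,\qquad |G_{\nu i}|\le2\kappa a_j/K. \tag{11}$$

**Step 2: derivative bounds.** Let $\Omega_\nu$ be the product of the factors $\omega$ along the path from the root to $\nu$. Expanding (10) writes $G$ as the sum of the *terms*
$$a_j\,\Omega_\nu\,\phi(\xi_{\nu,i})\qquad\text{and}\qquad b_j\,\Omega_\nu\,\omega_{\nu,i}\,\beta(\xi_{\nu i,n})\,\psi(\xi_{\nu,i}).$$

At a given point $\xi$, call the root *active*. Call a child $\nu i$ active if $\nu$ is active and $\xi\in\operatorname{supp}\omega_{\nu,i}$. Each level has at most one active node, so at most $P$ variables belong to active nodes. We call these variables active too. Near $\xi$, all but at most $2P$ terms vanish identically, and the remaining terms involve only active variables.

Each term is a coefficient times a product of functions of distinct variables. One factor is $\phi$ or $\alpha\psi$, and the others are $\alpha$ or $\beta$. Every partial derivative of order at most $3$ of such a product is therefore bounded by $\kappa^4$. Moreover, a term involving a variable of level $j$ has coefficient at most $a_j$. Hence $|G|\le2P\kappa^4a_J$, and
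$$|\partial G|\le2P\kappa^4a_j \tag{12}$$
for every partial derivative $\partial$ of order $1$, $2$ or $3$ that involves a variable of level $j$.

**Step 3: a large negative derivative.** We claim that if $|\xi_{\mathrm{root},n}|<5$, then some active variable, of some level $j$, has pure $k$-th partial derivative
$$\partial^kG(\xi)\le-b_j. \tag{13}$$

We walk down from the root. On reaching an active node $\nu$ of level $j$, we maintain two properties:

- $|\xi_{\nu,n}|<5$.
- Near $\xi$, the function $G$ is the sum of $G_\nu$, a function of the variables of the proper ancestors of $\nu$, and a *parent term* $b_{j+1}\beta(\xi_{\nu,n})\psi(\xi')$. Here $\xi'$ is a variable of the parent with $|\xi'|<2$.

Both hold at the root, where the parent term is absent. There are two cases.

*(a) Some $i$ has $2\le|\xi_{\nu,i}|\le5$.* Differentiate $k$ times in $\xi_{\nu,i}$. The first sum in (10) contributes $-a_j$. At most one summand of the second sum is not identically zero near $\xi$, and by (11) it contributes at most $2\kappa^2a_j/K+\kappa^2b_j$. The parent term contributes at most $\kappa^2b_{j+1}=\kappa^2a_j/K$. The total is at most
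$$-a_j+4\kappa^2a_j/K=-a_j/2\le-b_j.$$

*(b) Every variable of $\nu$ has absolute value below $2$ or above $5$.* Then $|\xi_{\nu,n}|<2$, so the parent term vanishes near $\xi$. Let $i$ be the least index such that $|\xi_{\nu,l}|<2$ for all $l\ge i$. Near $\xi$ we have $\omega_{\nu,i}=1$, and the other $\omega_{\nu,i'}$ vanish.

If $j=1$ or $|\xi_{\nu i,n}|\ge5$, the $k$-th derivative in $\xi_{\nu,i}$ equals $a_j\phi^{(k)}(\xi_{\nu,i})-b_j\le-b_j$. Otherwise both properties hold at the active child $\nu i$, and we move there. The walk ends by level $1$, which proves the claim.

**Step 4: the chain property.** Order the variables recursively. The list of a node $\nu$ consists of the list of $\nu1$, then $\xi_{\nu,1}$, then the list of $\nu2$, then $\xi_{\nu,2}$, and so on, ending with $\xi_{\nu,n}$. Write the list of the root as $\xi_1,\dots,\xi_T$. Then $n^J\le T\le2n^J$ and $\xi_T=\xi_{\mathrm{root},n}$.

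For $t\ge2$, the unique term containing $\psi(\xi_t)$ also contains $\beta(\xi_{t-1})$. To check this, write $\xi_t=\xi_{\nu,i}$.

- If $\nu$ is not a leaf, then $\xi_{t-1}=\xi_{\nu i,n}$.
- If $\nu$ is a leaf and $i\ge2$, then $\xi_{t-1}=\xi_{\nu,i-1}$, whose factor $\beta$ occurs in $\omega_{\nu,i}$.
- If $\nu$ is a leaf and $i=1$, let $\nu'\to\nu'i'$ be the last edge with $i'\ge2$ on the path to $\nu$. Then $\xi_{t-1}=\xi_{\nu',i'-1}$, whose factor $\beta$ occurs in $\Omega_\nu$.

Let $G^{[t]}$ be obtained from $G$ by setting $\xi_l=0$ for all $l>t$. On $(-1,1)$ we have $\alpha=1$ and $\beta=\phi=0$. Consequently,
$$G=G^{[t]}\quad\text{on the open set }\{|\xi_l|<1\text{ for all }l\ge t\}. \tag{14}$$

**Step 5: embedding in a bounded region.** Let $\mathbb R^d$ be an orthogonal sum of $P$ blocks of dimension $d_0$, indexed by the pairs $(j,i)$. For each node $\nu$ of level $j$ and each $i$, draw $u_{\nu,i}$ independently and uniformly from the unit sphere of block $(j,i)$. Define
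$$\ell_j=\frac{(a_j/a_J)^{1/3}}{24\sqrt P},\qquad\xi_{\nu,i}(x)=\frac{u_{\nu,i}^\top x}{\ell_j},\qquad\mu=\frac{\ell_J^3}{2\kappa^4P^4a_J},\qquad F(x)=\mu\,G(\xi(x)).$$
Then $\ell_1\le\dots\le\ell_J\le1$, and $\mu a_j=\ell_j^3/(2\kappa^4P^4)$ for every $j$. At any $x$, the vectors of the active variables lie in distinct blocks, so they are orthonormal.

A derivative of $F$ of order $q\in\{1,2,3\}$ along unit vectors is a sum over at most $P^q$ tuples of active variables. By (12), a tuple whose lowest level is $j$ contributes at most
$$2\mu P\kappa^4a_j\ell_j^{-q}=\ell_j^{3-q}/P^3.$$
These derivatives therefore have norm at most $1$. Also $|F|\le\ell_J^3/P^3\le1$.

Fix $x$, and let $S$ be the span of the vectors of those active variables whose absolute value is at most $6$. The functions $\alpha,\beta,\phi,\alpha\psi$ are locally constant outside $[-6,6]$. Hence, near $x$, the function $F$ depends only on the projection onto $S$. Let $x'$ be the component of $x$ orthogonal to $S$. Then $\|x-x'\|\le6\ell_J\sqrt P=\frac14$, and property 1 follows.

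Now suppose $|\xi_T(x)|<5$, and let $u$ be the vector of the variable given by Step 3. Put $\Gamma=2\kappa^4K^2nP^4$. By (12), (13) and $b_j=a_j/(K^2n)$,
$$\partial_u^kF(x)\le-\ell_j^{3-k}/\Gamma,\qquad|\partial_u^2F(x)|\le\ell_j.$$
In Step 7 we will arrange that
$$s\le\ell_1/\Gamma. \tag{15}$$
For $k=2$, this gives property 3. For $k=1$, it gives $\partial_uF(x)\le-s^2$ and
$$s^{-3}(\partial_uF(x))^2\ge\frac{\ell_j^4}{\Gamma^2s^3}\ge\ell_j,$$
which proves property 2.

**Step 6: the last variable stays small.** Fix the algorithm's random seed. We may suppose that it makes exactly $T-1$ evaluations, at $x^1,\dots,x^{T-1}$, and outputs $x^T$. Number the vectors $u_1,\dots,u_T$ as in Step 4.

Consider an auxiliary run in which the $t$-th evaluation is answered using $\mu G^{[t]}(\xi(\cdot))$. In this run, $x^t$ depends only on $u_1,\dots,u_{t-1}$. Since $\|x^t\|\le2$ and $\ell_1\ge s$, the bound (9) gives
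$$\mathbb P\big(|\xi_l(x^t)|\ge1\big)\le2e^{-d_0s^2/8}\qquad\text{for } l\ge t.$$
Take $d_0=\lceil8s^{-2}\log(20T^2)\rceil$. With probability at least $9/10$, none of these events occurs. In that case (14) shows, by induction on $t$, that the true run coincides with the auxiliary run. Its output satisfies $|\xi_T(x^T)|<1$, so Step 5 applies.

**Step 7: choice of parameters.** Let $R=\sqrt{\log(1/s)}$ and $n=\lceil e^R\rceil$. The quantity
$$\frac{\ell_1}\Gamma=\frac{(Kn)^{-(J-1)/3}}{48\kappa^4K^2\,n\,(nJ)^{9/2}}$$
decreases to zero as $J$ grows. It is at least $s$ at $J=1$ when $s_0$ is small enough. Let $J$ be the largest integer for which (15) holds.

Then $n^{J-1}\le s^{-3}$, so $J\le1+3R$ and $T\le2ns^{-3}$. Since (15) fails at $J+1$,
$$n^J\ \ge\ s^{-3}K^{-J}\Big(48\kappa^4K^2n\,(n(J+1))^{9/2}\Big)^{-3}\ \ge\ s^{-3}e^{-O(R)}.$$
Thus $T-1\ge s^{-3}/\Lambda$ and $d=Pd_0\le\Lambda s^{-2}$ for a large enough absolute constant $c$. ∎

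### 7.6 Proof of Theorem 2

Choose $c_0\le1/8$ so that $2\sqrt{c_0}\le s_0$ and $8c_0\le s_0$. An infeasible output fails, so we may assume that outputs have norm at most $2$.

Whenever the conclusion of Proposition 4 holds, the direction $h(\tau)=\tau u-x'$ satisfies
$$\|x+h(\tau)\|\le\tfrac14+|\tau|,\qquad\nabla F(x)^\top h(\tau)=\tau\,\nabla F(x)^\top u,$$
$$h(\tau)^\top\nabla^2F(x)h(\tau)=\tau^2\,u^\top\nabla^2F(x)u. \tag{16}$$
In each case below, $N/512\le s^{-3}\le N$. For large enough $c_1$, the evaluation budget is therefore at most $s^{-3}/\Lambda$.

**Case 1: $N=\epsilon^{-3/2}$.** Let $\mathcal C$ be the unit ball with exact oracles, and let $f=F$ with $k=1$ and $s=2\sqrt\epsilon$. With probability at least $9/10$, the point $x+h(\frac12)$ is feasible and $\nabla f(x)^\top h(\frac12)\le-2\epsilon$. This violates (2).

**Case 2: $N=\gamma^{-3}$.** Let $F_1,F_2$ be independent copies of $F$ with $k=2$ and $s=8\gamma$. Let $f(x_1,x_2)=F_1(x_1)+F_2(x_2)$ on the unit ball of $\mathbb R^{2d}$, with exact oracles.

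Apply Proposition 4 to each copy, treating the other copy as part of the algorithm's randomness. Both conclusions hold with probability at least $4/5$. Choose $(\tau_1,\tau_2)$ of length $\frac12$ such that
$$\tau_1\nabla F_1(x_1)^\top u_1+\tau_2\nabla F_2(x_2)^\top u_2=0.$$
The direction $h=(h_1(\tau_1),h_2(\tau_2))$ is orthogonal to $\nabla f$, and its endpoint has norm at most $\frac{\sqrt2}4+\frac12<1$. By (16), $h^\top\nabla^2f\,h\le-s/4=-2\gamma$. This violates (3).

**Case 3: $N=\rho^{-3/4}\gamma^{-3/2}$.** Put $\theta=\rho^{1/4}$. Since $N\ge\gamma^{-3}$, we have $\theta\le\sqrt\gamma\le\frac12$. Take $F$ with $k=1$ and $s=6\theta\sqrt\gamma\le6\gamma$.

Let $B$ and $B'$ be the unit balls of $\mathbb R^d$ and $\mathbb R^{d'}$, where $d'=\lceil8\theta^{-2}\log(20(Q+1))\rceil$. Draw $e$ uniformly from the unit sphere of $\mathbb R^{d'}$, independently of $F$, and set
$$\mathcal K=\operatorname{conv}(\theta B'\cup\{e\}),\qquad\mathcal C=B\times\mathcal K,\qquad f(x,y)=F(x)-4\gamma\|y\|^2.$$
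Fix exact oracles for the smaller set $\mathcal C_0=B\times\theta B'$. The oracles of our instance return the answer for $\mathcal C_0$ whenever it is valid for $\mathcal C$, and an exact answer for $\mathcal C$ otherwise.

*The spike stays hidden.* Call $y\in\mathbb R^{d'}$ *blind* if $|e^\top y|\le\theta\|y\|/2$. For blind $y$,
$$|y^\top z|\le\theta\|y\|\qquad\text{for all } z\in\mathcal K. \tag{17}$$
In particular, a blind $y$ belongs to $\mathcal K$ only if $\|y\|\le\theta$.

Each set query has an associated vector $(x,y)$: the cost vector, the point to be projected, or the center of (4). We show that the answer for $\mathcal C_0$ is valid for $\mathcal C$ whenever $y$ is blind.

- For linear minimization, this is immediate from (17).
- For projection, only $\|y\|>\theta$ needs attention. By (17), $\mathcal K$ lies in the half-space $\{z:y^\top z\le\theta\|y\|\}$. The projection of $y$ onto this half-space is $\theta y/\|y\|$, which lies in $\theta B'$.
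- For (4), a center outside $\mathcal C_0$ is also outside $\mathcal C$, so rejection is valid. If the center $z_0=(x,y)$ lies in $\mathcal C_0$, then $|e^\top y|\le\theta^2/2$, and so
$$\|(1-\theta^2)y+\theta^2e\|^2\le(1-\theta^2)^2\theta^2+(1-\theta^2)\theta^4+\theta^4=\theta^2.$$
By convexity, $z_0+\theta^2(\mathcal C-z_0)\subset\mathcal C_0$. This contraction preserves the equality constraint in (4) and multiplies the objective by $\theta^4=\rho$. An exact solution over $\mathcal C_0$ is therefore a $\rho$-approximate solution over $\mathcal C$.

Run the algorithm with the oracles of $\mathcal C_0$. This run is independent of $e$. By (9), the second components of its set queries and of its output are all blind with probability at least
$$1-2(Q+1)e^{-d'\theta^2/8}\ge9/10.$$
In that event, the run coincides with the true run on $\mathcal C$. Proposition 4 applies to the run on $\mathcal C_0$, because $\mathcal C_0$ and the quadratic part of $f$ are fixed. Hence, with probability at least $4/5$, the true output $(x,y)$ has $y$ blind and $x$ satisfying properties 1 and 2.

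*The output is not an SOSP.* If this output is feasible, then $\|y\|\le\theta$. The derivative of $f$ along $(0,e-y)$ is $\zeta=-8\gamma\,y^\top(e-y)$, and
$$|\zeta|\le12\gamma\theta^2=s^2/3.$$
Put $\tau=-\zeta/(\nabla F(x)^\top u)$, so that $|\tau|\le\frac13$. The direction $h=(h(\tau),\,e-y)$ then has its endpoint in $\mathcal C$ and satisfies $\nabla f^\top h=0$. By (16) and property 2,
$$h^\top\nabla^2f\,h\ \le\ \frac{\zeta^2}{s^3}-8\gamma(1-\theta)^2\ \le\ \frac s9-2\gamma\ \le\ -\frac43\gamma.$$
This violates (3).

In all three cases, the bounds on $L$, $M$ and the range of $f$ follow from Proposition 4 and $8\gamma\le1$. The diameter is at most $2\sqrt2<3$. The dimension bound follows from $s^{-2}\le N^{2/3}$ and $\theta^{-2}\le N^{2/3}$. ∎
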